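# Group Testing with Hidden Sources or Symmetric Contacts at a Constant Cost per Infection above the Entropy

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study zero-error adaptive group testing with dependent infections. Let $H$ be the entropy of the infected set and $\mu$ its expected size. Suppose first that this set is a union of independent, arbitrarily overlapping outbreaks, whose reweighted marginals can be computed one outbreak at a time. Every two-layer noisy-OR network has this form. We give a deterministic polynomial-time algorithm that uses at most $H+(1+\log_2 e)\mu+1$ tests on average. We also prove that an algorithm asking polynomially many yes/no questions, each about the law of one outbreak, cannot bring the coefficient of $\mu$ below $\log_2 e$. Without this restriction, the optimal coefficient is $1$. For a cascade of unlimited depth on any symmetric contact network, a randomized polynomial-time algorithm uses at most $H+10.45\mu+2$ tests on average. For directed networks with known marginals, the excess per infection is at most a constant plus the logarithm of a reproduction number.

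## I. Introduction

Group testing goes back to Dorfman [1]. A test applied to a pool of samples reports whether the pool contains an infected sample, and the goal is to classify everyone with few tests. In adaptive testing, each pool may depend on the earlier results. The results of a zero-error algorithm form a prefix code for the infected set, so its entropy $H$ is a lower bound on the expected number of tests.

For independent infections with non-identical probabilities, simple algorithms come within a constant number of tests per infection of this bound. However, unequal risks often arise from shared households, workplaces and contacts, which also make infections dependent. The joint entropy can then be far below the sum of the individual entropies, while likelihoods become hard to compute. We show that a constant excess per infection is still achievable in polynomial time for two basic mechanisms: common exposure and symmetric contagion.

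### A. Related Works

Hwang [2] finds one defective at a time and returns the unresolved items to the population. Independent, non-identical probabilities are studied in [3], [4], [5]. Doger and Ulukus [5] fill pools in decreasing order of risk, which they call Max-to-Min order, and obtain $H+3\mu+1$ tests. Their recursion works because the returned individuals form an instance of the same kind. This is our starting point.

Community models are studied in [6], [7], spread on graphs in [8], and decoding with contact tracing data in [9]. Reference [7] treats one generation of spread among equal communities. It proves order optimality in certain regimes, and leaves unequal communities and general transmission probabilities for future work.

The closest general result is that of Nikpey, Sarkar and Saeedi Bidokhti [10], who obtain order $H+\mu$ tests for arbitrary priors. Their algorithm keeps a posterior on the list of all possible infected sets, which is exponentially long in our models. Even evaluating one likelihood in these models includes counting vertex covers or computing network reliability, both of which are #P-hard [11].

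### B. Our Contributions

Our main idea is that the recursion of [5] does not need the posterior to stay in the original family. It suffices to dominate the posterior by a member of the family, at a bounded cost per infection. For a union of independent sources, this cost is a factor $e$, whatever the number of sources and their overlaps (Theorem 1). This covers the model of [7] with arbitrary transmission probabilities, as well as overlapping communities. The factor $e$ is optimal when the sources are accessed as black boxes (Theorem 4).

For cascades, we score each individual by their exposure to confirmed cases. Sorting by this score can lose a factor $k!$ in likelihood when $k$ people are infected. We show that a randomized order loses only $O(k)$ in expected log-likelihood, on every weighted graph. This gives Theorem 2 for symmetric networks and Theorem 3 for directed networks with known marginals.

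Several ingredients have precedents. We use the alphabetic codes of Gilbert and Moore [12], and Corollary 1 is a weighted form of an argument of Triesch [13]. Product-form upper bounds on noisy-OR likelihoods are due to Jaakkola and Jordan [14], and our sequential update resembles Soft-Bayes [15]. The constant $\log_2e$ also governs minimum entropy set cover [16]. Our lower bound is in the spirit of communication bounds for set cover [17], with a planted instance similar to those of [18]. The relation between Prim's order and percolation components is used in [19].

We assume noiseless tests and do not limit pool sizes or rounds. The two mechanisms are treated separately, and a gap of one test per infection remains between Theorems 1 and 4.

## II. System Model

The population $\mathcal P$ has $n$ individuals, and $X\subseteq\mathcal P$ is the infected set. We write $P(x)=\mathbb P(X=x)$, $H=H(X)$ and $\mu=\mathbb E|X|$. An algorithm must identify every $x$ with $P(x)>0$, and $T(x)$ is the number of tests it uses. We write $\log$ for $\log_2$, and $\ln^+$ for $\max(\ln,0)$. Running times count operations on real numbers.

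**Definition 1 (source model).** Here $X=A_1\cup\dots\cup A_m$, where the $A_j$ are independent random subsets of $\mathcal P$ that are not observed. For $y\in[0,\infty)^{\mathcal P}$, let $y^A=\prod_{v\in A}y_v$. A *marginal query* $(j,v,y)$ returns
$$b_{jv}=\frac{\mathbb E\big[\mathbf 1\{v\in A_j\}\,y^{A_j}\big]}{\mathbb E\big[y^{A_j}\big]}.\tag{1}$$

A *noisy-OR source* is active with probability $\alpha_j$, and if active it infects each $v$ independently with probability $p_{jv}$. Then
$$\mathbb E[y^{A_j}]=1-\alpha_j+\alpha_j\prod_v(1-p_{jv}+p_{jv}y_v),$$
so (1) takes linear time. Queries also take polynomial time for explicit lists of sets, explicit mixtures of product laws, and Markov chains. The model of [5] has $A_j\subseteq\{j\}$. The model of [7] has one noisy-OR source per individual, with $p_{jj}=1$.

**Definition 2 (symmetric contact model).** Add a vertex $0$ that represents outside infection. Each unordered pair $uv$ in $\mathcal P\cup\{0\}$ has a weight $w_{uv}\in[0,\infty)$, and is open independently with probability $1-e^{-w_{uv}}$. The set $X$ consists of the individuals joined to $0$ by an open path.

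This is the final state of an independent cascade with arbitrary seed probabilities and symmetric transmission probabilities, all less than $1$.

**Definition 3 (forecaster).** A forecaster examines individuals one at a time. Given the statuses seen so far, it selects an unexamined $v$, announces $q_v\in[0,1]$, and then learns the status of $v$. It assigns to $x$ the probability
$$Q(x)=\prod_{v\in x}q_v\prod_{v\notin x}(1-q_v).$$
It only needs to be defined on histories to which it assigns positive probability.

## III. Algorithms and Analysis

### A. Forecast Based Laminar Algorithm

Any forecaster yields a testing algorithm, which repeats the following stage until everyone is classified.

1. Simulate the forecaster as if all unclassified individuals were healthy, stopping early if a forecast equals $1$. This gives a list $v_1,\dots,v_N$ with forecasts $q_1,\dots,q_N$.
2. Set $a_i=q_i\prod_{h<i}(1-q_h)$ for $i\le N$, and $a_{N+1}=\prod_{h\le N}(1-q_h)$.
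3. Let $I$ be the position of the first infected individual, with $I=N+1$ if there is none. The pool $\{v_1,\dots,v_i\}$ is positive exactly when $I\le i$. Find $I$ with these pools, using the search described in Lemma 1.
4. Report $v_1,\dots,v_{I-1}$ to the forecaster as healthy. If $I\le N$, report $v_I$ as infected and put the others back.

**Lemma 1.** *The algorithm identifies every $x$ with $Q(x)>0$, and*
$$T(x)\le\log\frac1{Q(x)}+2|x|+2.$$
*If $a_1\ge\dots\ge a_N$ in every stage, then $2|x|+2$ can be replaced by $|x|+1$.*

**Proof:** Discard outcomes of weight zero. Suppose that the others are assigned disjoint dyadic subintervals of $[0,1)$, in order, with lengths $2^{-l_i}$. Repeated bisection of $[0,1)$ then finds $I$ with at most $l_I$ tests.

In general, place consecutive intervals of lengths $a_i$. Each contains a dyadic interval of length at least $a_i/4$, so we may take $l_i\le\log(1/a_i)+2$.

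In the sorted case, take $l_i=\lceil\log(1/a_i)\rceil$. Pack the first $N$ intervals from the left end, and put the last one at the right end. The first $N$ are dyadic because their lengths are nonincreasing powers of two. There is no overlap because the total length is at most $1$.

There are at most $|x|+1$ stages, and the product of their weights $a_I$ is $Q(x)$. ∎

Suppose that, within a stage, the forecasts are conditional probabilities under one law $\nu$, and that the individual with the largest forecast is always selected. We call this the *Max-to-Min rule*. It gives sorted weights, since
$$a_{i+1}\le\nu(v_{i+1}\in X,\ v_1,\dots,v_{i-1}\notin X)\le a_i.\tag{2}$$
Taking $\nu$ to be the exact posterior gives $Q=P$, and hence the following benchmark.

**Corollary 1.** *With unlimited computation, $H+\mu+1$ expected tests suffice for every prior.*

### B. Forecasting by Reweighting the Sources

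For the source model, keep one weight $y_v$ per individual, initially $1$, and repeat these steps.

1. For each unexamined $v$, compute $q_v=1-\prod_j(1-b_{jv})$ from (1). Select a $v$ with the largest $q_v$ and announce this value.
2. If $v$ is healthy, set $y_v=0$. If $v$ is infected, set $y_v=1/q_v$.

The forecaster thus works with independent sources, the law of $A_j$ being reweighted by $y^{A_j}$. A healthy status conditions this working law exactly, so (2) applies. An infected status is handled by reweighting, which keeps the sources independent.

For noisy-OR sources, only the activation odds need to be stored. A healthy $v$ multiplies the odds of source $j$ by $1-p_{jv}$. An infected $v$ multiplies them by $1-p_{jv}+p_{jv}/q_v$.

**Lemma 2.** *For every source model and every $x$, we have $Q(x)\ge e^{-|x|}P(x)$.*

**Proof:** Assume $P(x)>0$. Any possible realization of the sources with union $x$ keeps positive working probability throughout the run. Hence (1) is defined, $q_v>0$ for $v\in x$, and $q_v<1$ for $v\notin x$.

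Consider $Z=\prod_j\mathbb E[y^{A_j}]$, which starts at $1$. Changing $y_v$ from $1$ to $t$ multiplies $Z$ by
$$\prod_j\big(1+(t-1)b_{jv}\big).$$
For $t=0$, this factor is $1-q_v$. For $t=1/q_v$, it equals $1$ if $q_v=1$. If $q_v<1$, then
$$1+\sum_jb_{jv}\le\prod_j\frac1{1-b_{jv}}=\frac1{1-q_v},$$
so the factor is at most $\exp\big(\frac{1-q_v}{q_v}\sum_jb_{jv}\big)\le e$. At the end of the run, therefore,
$$Z\le e^{|x|}\prod_{v\notin x}(1-q_v).\tag{3}$$

Now hold the final weights fixed. By independence, $Z=\mathbb E\prod_jy^{A_j}$. On the event $X=x$, every source lies inside $x$, and every member of $x$ belongs to at least one source. All weights on $x$ are at least $1$, so
$$Z\ge P(x)\prod_{v\in x}\frac1{q_v}.\tag{4}$$
Combining (3) and (4) proves the lemma. ∎

Exact answers to the queries are not essential. Suppose that $b_{jv}$ and $1-b_{jv}$ have small relative error $\delta$, and keep the nonzero weights at least $1$. Then (2)–(4) hold up to factors $\exp(\mathrm{poly}(n,m)\delta)$. Replacing $a_1,\dots,a_N$ by their running minima restores monotonicity at a cost of the same form. An inverse polynomial $\delta$ therefore adds at most one test to the bound. If all atoms of the sources have probability at least $p_{\min}$, each nonzero answer is at least $p_{\min}/\prod_v\max(1,y_v)$. Floating-point exponents of $O(n+\log\log(2/p_{\min}))$ bits are then enough.

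### C. Example Run

Let $A_1=\{1,2\}$ and $A_2=\{1,3\}$, each with probability $0.01$ and empty otherwise. Let $x=\{1,2\}$. Individual $1$ comes first, with $q_1=0.0199$. Once it is found infected, the odds of both sources are divided by $0.0199$, so each has working probability about $0.337$. Thus
$$Q(x)\approx0.0199\cdot0.337\cdot0.663\approx0.0044,$$
against $P(x)=0.0099$. The forecaster forgets that at least one source must be active, and Lemma 2 bounds the accumulated cost of all such omissions.

### D. Forecasting with Random Clocks

For the contact model, let $S$ consist of $0$ and the infected individuals found so far.

1. At the start, draw an independent exponential clock $\xi_{uv}$ of rate $w_{uv}$ for each pair. A pair of weight zero has clock $\infty$.
2. For each unexamined $v$, let $s_v=\sum_{u\in S}w_{uv}$ and $\ell_v=\min_{u\in S}\xi_{uv}$.
3. Select a $v$ with the smallest $\ell_v$ and announce $q_v=1-e^{-s_v}$. Add $v$ to $S$ if it is infected, and return to step 2.

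To see why we do not simply select the largest $s_v$, take $x=\mathcal P=\{1,\dots,k\}$ and $w_{uv}=M^{\min(u,v)-k}$, with $M\to\infty$. Sorting by score allows the order $1,\dots,k$, for which $Q(x)\sim\prod_{u=0}^{k-1}M^{u-k}$. Joining each $u<k$ to any larger vertex gives $k!$ spanning trees, each of this weight. Hence $P(x)\ge(1-o(1))\,k!\,Q(x)$.

For the analysis, fix $x$ with $P(x)>0$ and $|x|=k$, and restrict the graph to $x\cup\{0\}$. Let $\rho$ be the probability that its open edges connect it. The vertices of $x$ are found in the order of Prim's algorithm for the clocks, started at $0$. From now on, $s_v$ and $\ell_v$ denote the values at the moment when $v$ is selected.

Let $G_t$ be the graph of edges with clock at most $t$, and let $c(t)$ be its number of components. For $v\in x$,
$$\ell_v>t\iff v\text{ is the first vertex of its component in }G_t.\tag{5}$$
Indeed, $\ell_v\le t$ joins $v$ to an earlier vertex. Conversely, if the component contains an earlier vertex, then some edge of $G_t$ leaves $S$ at the moment when $v$ is selected, so $\ell_v\le t$. In particular, $\#\{v:\ell_v>t\}=c(t)-1$.

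**Lemma 3.** $\displaystyle\ \ln\rho+\mathbb E\sum_{v\in x}\ln(1+\ell_v)\le k.$

**Proof:** For an edge $f$, let $d_f$ be the first time $t$ at which its ends are connected in $G_t$. A connected spanning edge set $F$ has at least $c(t)-1$ edges with $d_f>t$. Integrating against $dt/(1+t)$ gives
$$\prod_{f\in F}(1+d_f)\ge\prod_v(1+\ell_v).$$
Fix the clocks and take $F$ to be the random set of open edges. Edge $f$ is open with probability at most $w_f$, so
$$\rho\prod_v(1+\ell_v)\le\prod_f(1+w_fd_f)\le\exp\sum_fw_fd_f.$$

The last sum equals $\int_0^\infty W(t)\,dt$, where $W(t)$ is the total weight between different components of $G_t$. By memorylessness, components merge at rate $W(t)$. Each of the $k$ waiting periods between mergers therefore contributes $1$ to the expected integral. Taking logarithms and then expectations completes the proof. ∎

We next compare clocks with scores. For a fixed set $S$, the minimum clock of $v$ has mean $1/s_v$. But $v$ is selected because its clock is small, and it may have had such an opportunity at many scales. We control this bias by showing that $k$ bits describe the relevant scales of all vertices well enough.

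**Lemma 4.** $\displaystyle\ \mathbb E\sum_{v\in x}\ln\Big(1+\frac1{s_v}\Big)\le\mathbb E\sum_{v\in x}\ln(1+\ell_v)+7k\ln2.$

**Proof:** Take an independent copy $\xi'$ of the clocks, with graphs $G'_t$ and component counts $c'(t)$. Keep the vertex order defined by $\xi$. Let $\beta_v$ be the first time at which $v$ is connected in $G'_t$ to an earlier vertex. Then $\#\{v:\beta_v>t\}=c'(t)-1$, so
$$\mathbb E\sum_v\ln(1+\beta_v)=\mathbb E\sum_v\ln(1+\ell_v).\tag{6}$$

*Step 1: given $\xi'$, there are at most $2^k$ possible vectors $\beta$.* The process $G'_t$ has $k$ mergers. For each merger, record which of the two components has the earlier first vertex. These bits determine the first vertex of every component, by induction. They thus determine $\beta_v$, which is the time at which $v$ ceases to be first.

*Step 2: $\ell_v$ is seldom much larger than $\beta_v$.* Suppose that $\beta_v\le t<\ell_v$. By (5), $v$ is first in its component of $G_t$, but it is not first in its component of $G_t\cup G'_t$. The number of such vertices is at most the difference between the two component counts. Since $G_t\cup G'_t$ has the law of $G_{2t}$,
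$$
\begin{aligned}
\mathbb E\sum_v\ln^+\frac{\ell_v}{\beta_v}
&\le\int_0^\infty\mathbb E[c(t)-c(2t)]\,\frac{dt}t\\
&=\mathbb E\int_0^\infty\#\{v:t<\ell_v\le2t\}\,\frac{dt}t=k\ln2.
\end{aligned}\tag{7}
$$

*Step 3: a union bound over $\beta$.* Generate $\xi$ from independent unit-rate Poisson processes $\Pi_v$ on $(0,\infty)^2$, one for each $v\in x$, all independent of $\xi'$. When $u$ enters $S$, beginning with $u=0$, the score of a remaining vertex $v$ rises from some value $s$ to $s+w_{uv}$. Define $\xi_{uv}$ as the least height of a point of $\Pi_v$ in the strip $(s,s+w_{uv}]\times(0,\infty)$.

Each strip is determined by the past and is disjoint from the strips of $\Pi_v$ already used. Hence the clocks have the required joint law. Moreover, $\Pi_v$ contains a point $(a,\ell_v)$ with $a\le s_v$.

For fixed $b>0$, let
$$U_v(b)=\min_{(a,h)\in\Pi_v}ab\,\max(1,h/b)^2.$$
The region where this expression is at most $z$ has area $2z$, so $\mathbb P(U_v(b)\le z)\le2z$. Thus $V_v(b)=\ln^+(1/U_v(b))$ is stochastically dominated by $\ln2$ plus a unit exponential variable. It follows that $\mathbb Ee^{V_v(b)/2}\le2^{3/2}$.

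Condition on $\xi'$. For each of the at most $2^k$ candidate vectors $(b_v)$, the variables $V_v(b_v)$ are independent. Jensen's inequality gives
$$\mathbb E\sum_vV_v(\beta_v)\le2\ln\sum_{(b_v)}\prod_v\mathbb Ee^{V_v(b_v)/2}\le2\ln\big(2^k2^{3k/2}\big)=5k\ln2.\tag{8}$$

Finally, the point $(a,\ell_v)$ shows that $U_v(\beta_v)\le s_v\beta_v\max(1,\ell_v/\beta_v)^2$. Therefore
$$
\begin{aligned}
\ln\Big(1+\frac1{s_v}\Big)&\le\ln(1+\beta_v)+\ln^+\frac1{s_v\beta_v}\\
&\le\ln(1+\beta_v)+2\ln^+\frac{\ell_v}{\beta_v}+V_v(\beta_v).
\end{aligned}
$$
Summing over $v$ and using (6)–(8) proves the lemma. ∎

Together, Lemmas 3 and 4 show that every connected weighted graph on $k+1$ vertices satisfies
$$\ln\rho+\mathbb E\sum_{v\ne0}\ln\Big(1+\frac1{s_v}\Big)\le(1+7\ln2)k.\tag{9}$$

## IV. Bounds

### A. Upper Bounds on the Number of Tests

Recall that [5] obtains $H+3\mu+1$ tests for independent infections, and that [10] obtains order $H+\mu$ by maintaining the full posterior. The following bounds have coefficient $1$ on the joint entropy and do not compute the posterior.

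**Theorem 1.** *For every source model, a deterministic zero-error algorithm uses $O(mn^3)$ marginal queries and polynomial additional time, and satisfies*
$$T(x)\le\log\frac1{P(x)}+(1+\log e)|x|+1$$
*for every $x$ with $P(x)>0$. In particular, $\mathbb E[T]\le H+2.45\mu+1$.*

**Proof:** Use the forecaster of Section III-B. By (2), the sorted case of Lemma 1 applies, and Lemma 2 bounds $\log(1/Q(x))$. There are at most $n+1$ stages. Each simulates at most $n$ steps, and each step makes at most $mn$ queries. ∎

**Theorem 2.** *For every symmetric contact model, a randomized polynomial-time zero-error algorithm satisfies*
$$\mathbb E[T(x)]\le\log\frac1{P(x)}+(9+\log e)|x|+2$$
*for every $x$ with $P(x)>0$, where the expectation is over the clocks. In particular, $\mathbb E[T]\le H+10.45\mu+2$.*

**Proof:** Use the forecaster of Section III-D. Let $W$ be the total weight between $x\cup\{0\}$ and $\mathcal P\setminus x$, so that $P(x)=\rho e^{-W}$. The scores of the healthy individuals sum to at most $W$. Since $1-e^{-s}\ge s/(1+s)$,
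$$\ln\frac{P(x)}{Q(x)}\le\ln\rho+\sum_{v\in x}\ln\Big(1+\frac1{s_v}\Big).$$
By (9), $\mathbb E\log(1/Q(x))\le\log(1/P(x))+(7+\log e)|x|$. Lemma 1 completes the proof. ∎

Clocks can be drawn when they are first needed. This algorithm therefore reads only the seed probabilities and the contact lists of confirmed cases.

Inequality (9) also applies to asymmetric and unfinished epidemics. Let each arc $(u,v)$, with $u\in\mathcal P\cup\{0\}$ and $v\in\mathcal P\setminus\{u\}$, be open independently with probability $p_{uv}$. Call a random set $X$ a *directed outbreak* if each of its members is reached from $0$ by an open path inside $X\cup\{0\}$. This allows quarantine, or stopping after any number of generations. Assume $\mu>0$, write $\pi_v=\mathbb P(v\in X)$ and $\pi_0=1$, and define
$$R=\frac1\mu\sum_{u,v}\pi_up_{uv}.$$
Thus $R$ is the mean reproduction number $\sum_vp_{uv}$ of an infected individual, plus the expected number of seeds divided by $\mu$.

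**Theorem 3.** *For every directed outbreak with known $p_{uv}$ and $\pi_v$, a randomized polynomial-time zero-error algorithm satisfies*
$$\mathbb E[T]\le H+(13+\log R)\mu+2.$$

**Proof:** Remove the individuals with $\pi_v=0$. Put $p_{v0}=0$, and define the symmetric weights
$$w_{uv}=\frac{p_{uv}}{\pi_v}+\frac{p_{vu}}{\pi_u}.$$
Select individuals as in Section III-D with these weights, but announce the forecast with odds $q_v/(1-q_v)=\pi_vs_v/(2R)$.

Fix $x$ with $P(x)>0$ and $|x|=k$. Let $\tau$ be the sum of $\prod_{f\in F}w_f$ over the spanning trees $F$ of $x\cup\{0\}$. The event $X=x$ requires an open spanning tree directed away from $0$. Since $p_{uv}\le\pi_vw_{uv}$, a union bound gives $P(x)\le\tau\prod_{v\in x}\pi_v$.

Apply (9) to the weights $\varepsilon w$. The law of the order does not depend on $\varepsilon$, and the connection probability is asymptotic to $\varepsilon^k\tau$ as $\varepsilon\to0$. Hence
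$$\ln\tau+\mathbb E\sum_{v\in x}\ln\frac1{s_v}\le(1+7\ln2)k.\tag{10}$$

The choice of odds gives
$$\ln\frac1{Q(x)}\le\sum_{v\in x}\ln\frac{2R}{\pi_vs_v}+\frac1{2R}\sum_{v\in\mathcal P}\pi_vs_v.$$
Since $s_v\le\sum_{u\in x\cup\{0\}}w_{uv}$, the last term has mean over $X$ at most $\frac1{2R}\sum_{u,v}\pi_u\pi_vw_{uv}\le\mu$. Combining this with (10) and the bound on $P(x)$,
$$\mathbb E\log\frac1{Q(X)}\le H+(8+2\log e+\log R)\mu.$$
Lemma 1 adds $2\mu+2$, and $10+2\log e<13$. ∎

### B. Lower Bounds on the Number of Tests

Suppose that $P(x)>0$ for all $x$. To distinguish $x$ from $x\setminus\{v\}$, some pool must contain $v$ and no other member of $x$. Hence every zero-error algorithm has $T(x)\ge|x|$, and so $\mathbb E[T]\ge\max(H,\mu,1)$.

**Corollary 2.** *For priors of full support, the algorithms of Theorems 1 and 2 are within factors $4.45$ and $13.45$, respectively, of the optimal expected number of tests.*

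For independent infections with probabilities tending to $1$, we have $H\to0$ and $\mu\to n$. The coefficient $1$ of $\mu$ in Corollary 1 is therefore optimal, in both models.

We now show that restricted access to the sources forces a larger coefficient. Call an algorithm *$B$-limited* if it is told $n$ and $m$, and learns the prior only through at most $B$ adaptive yes/no questions, each about the law of one source. The questions are otherwise arbitrary, and computation is free. By the remark after Lemma 2, the algorithm of Theorem 1 is polynomially limited on the instances below, at the cost of one extra test.

**Theorem 4.** *For every $\varepsilon\in(0,1)$, there is an $m$ such that the following holds for all large $r$, with $n=r^3$. For every $2^{\varepsilon r/6}$-limited zero-error algorithm, possibly randomized, some model with $m$ sources has $\mu\ge r$ and*
$$\mathbb E[T]\ge H+(\log e-\varepsilon)\mu.$$

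**Proof:** Let $\eta=\varepsilon/3$ and $B=2^{\eta r/2}$. By Stirling's formula, choose $m$ so that $\log(m^m/m!)\ge m(\log e-\eta)$.

Divide the population into $r$ blocks of size $M=r^2$. A *word* is a set containing one individual from each block. Give each source an independent list of
$$D=\big\lceil2^{\eta r}(M/m)^r\big\rceil$$
independent uniform words. Let $A_j$ be the word at a uniform position $J_j$ of list $j$. For every choice of the lists,
$$H\le m\log D,\qquad r\le\mu\le mr.\tag{11}$$

Below, probabilities include the choice of the lists, and the internal randomness of the algorithm is fixed. Call $x$ *regular* if it has $m$ members in every block. The set $X$ is irregular with probability at most $m^2r/M=m^2/r$. Each regular $x$ has probability $(m!/M^m)^r$. Set
$$t=r\log(M^m/m!)-\log r.$$

Fix a regular $x$. Run the algorithm with its tests answered according to $x$, aborting it if it attempts more than $B$ questions or more than $t$ tests. Let $\Gamma$ be the sequence of answers to its questions. This is a function of the lists, with entropy at most $B$ bits. The words in a list are independent, so
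$$I(A_j;\Gamma)\le I(A_j;\Gamma\mid J_j)\le B/D.$$

The left side is the average, over all words $a$, of the relative entropy of the law of $\Gamma$ given $A_j=a$ from its unconditional law. A fraction $(m/M)^r$ of the words lie inside $x$. The average over these words is therefore at most $B2^{-\eta r}=2^{-\eta r/2}$. Let $\Delta_j(a)$ be the total variation distance between the same two laws. By the inequalities of Pinsker and Jensen, the average of $\Delta_j(a)$ over the words inside $x$ is at most $2^{-\eta r/4}$.

Each question concerns a single list, so $A_1,\dots,A_m$ remain independent given $\Gamma$. By Bayes' rule,
$$\frac{\mathbb P(\Gamma=\gamma\mid A_1=a_1,\dots,A_m=a_m)}{\mathbb P(\Gamma=\gamma)}=\prod_jf_j,\qquad f_j=\frac{\mathbb P(\Gamma=\gamma\mid A_j=a_j)}{\mathbb P(\Gamma=\gamma)}.$$
We have $(1-\prod_jf_j)^+\le\sum_j(1-f_j)^+$. Hence conditioning on all $m$ words changes the law of $\Gamma$ by at most $\sum_j\Delta_j(a_j)$ in total variation. Given $X=x$, each $A_j$ is uniform on the words inside $x$. Conditioning on $X=x$ thus changes the law of $\Gamma$ by at most $m2^{-\eta r/4}$.

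Let $E_x$ be the event that this run outputs $x$. It is determined by $\Gamma$. For fixed lists, $E_x$ holds for at most $2^t$ sets $x$, so $\sum_x\mathbb P(E_x)\le2^t$. Since the algorithm has zero error,
$$
\begin{aligned}
\mathbb P(T\le t)&\le\frac{m^2}r+\sum_{x\text{ regular}}\mathbb P(X=x)\,\mathbb P(E_x\mid X=x)\\
&\le\frac{m^2}r+2^t\Big(\frac{m!}{M^m}\Big)^r+m2^{-\eta r/4}=O(1/r).
\end{aligned}
$$
Here the implied constants depend only on $\varepsilon$. As $t=O(r\log r)$, we get $\mathbb E[T]\ge t-O(\log r)$.

Average over the internal randomness, and then fix lists for which this inequality holds. By (11),
$$\mathbb E[T]-H\ge r\log\frac{m^m}{m!}-\eta mr-O(\log r)\ge(\log e-\varepsilon)mr$$
for large $r$. Since $\mu\le mr$, the theorem follows. ∎

The same proof applies to forecasters, with $E_x$ taken to be the event $Q(x)\ge2^{-t}$. Every possible $x$ has $P(x)\ge D^{-m}$, so no polynomially limited forecaster can replace $e$ in Lemma 2 by a smaller constant. These instances have exponentially long lists. Theorem 4 is therefore an unconditional statement about access to the sources, and it does not assert hardness for explicitly listed noisy-OR networks.

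## V. Numerical Example

We evaluate the bounds by formula; no simulation is involved. Take $10^6$ individuals and $10^5$ groups of size $30$, with each individual in three groups and otherwise arbitrary overlaps. Each group is active independently with probability $10^{-4}$, and an active group infects each member independently with probability $1/2$.

Then $\mu\le150$. Describing the active groups and the outcome for each of their members gives $H\le10^5h(10^{-4})+300<447.4$, where $h$ is the binary entropy function. Theorem 1 guarantees fewer than $815$ tests on average, for every overlap pattern. An independent population with the same individual risks has entropy above $2120$, so every zero-error algorithm needs more than $2120$ tests on average for it.
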